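# On Consistency under Feedback with Coloured Noise: Logarithmic Excitation Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

For a finite model set, the prediction error method discards every model that the data can distinguish from the true system, whatever the feedback. We determine how far this extends to the full family of scalar difference equations with coloured Gaussian noise. Let $\Lambda_N$ be the smallest eigenvalue of the moment matrix of lagged inputs and outputs, and let the closed loop be stable. For every regulator and almost every system, $\Lambda_N\to\infty$ is enough for consistent identification unless $\Lambda_N$ is exactly of order $\log N$. In particular, the prediction error estimate is consistent when $\Lambda_N$ diverges more slowly than $\log N$. The exception cannot be removed. A known regulator is constructed that keeps every system stable and gives $\liminf\Lambda_N/\log N>0$, but under which every identification method is inconsistent for almost every system.

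## 1. INTRODUCTION.

An identification experiment separates two models if the squared differences between their predictions have an infinite sum. This is the least that can be asked of the experiment. The question treated here is whether it is also enough when the input is generated by feedback.

Ljung (1974, Theorem 4.1) proved that it is enough for finite model sets. For general model sets he obtained a weaker conclusion, which rules out only those models whose sum grows linearly. He left open the extension of the sharp result, and suggested that the difficulties were technical.

Later work has followed two lines. The first imposes a growth rate. Lai-Wei (1982) proved consistency of least squares when the excitation grows faster than the logarithm of the signal energy, and showed by an example that least squares may fail at that rate. Lai-Wei (1986) and Chen-Guo (1986) obtained the same rate for coloured noise under a positive real condition. Nonlinear regression models have been considered by Lai (1994) and Jacob (2010).

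The second line imposes no rate, but allows a set of exceptional systems of Lebesgue measure zero. Sternby (1977) and Rootzén-Sternby (1984) showed that, for white Gaussian noise and any regulator, divergent excitation gives consistency for almost every system. Kumar (1990) used this approach to analyse adaptive regulators, and Nassiri-Toussi and Ren (1994) showed that exceptional systems do occur. For white noise, then, the finite-set theorem does extend, apart from a null set. The argument needs a predictor that is linear in the parameters, and does not cover an unknown noise polynomial.

In this report the coloured noise case is settled for single input single output systems of all orders. The answer is not monotone in the excitation.

- Below the logarithmic rate, the conclusion of the finite-set theorem holds for almost every system.
- At the logarithmic rate, there is an experiment in which every method fails for almost every system.
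- Above the logarithmic rate, consistency returns.

The third statement is of the Lai-Wei type and is included for completeness. The first two are the contribution.

Some ideas are borrowed. For a fixed linear regulator, common factors between the noise polynomial and the closed loop polynomial are known to affect identifiability; see Söderström-Gustavsson-Ljung (1975) and Gevers et al. (2009). Actions at which two hypotheses give the same prediction are familiar from work on incomplete learning, see McLennan (1984) and Harrison-Keskin-Zeevi (2012). There such actions leave the hypotheses unseparated, whereas here every pair of different systems is separated. Abstract families of pairwise singular measures without a consistent estimator are treated by Mauldin-Preiss-von Weizsäcker (1983).

Systems and methods are described in Chapter 2, and excitation in Chapter 3. The positive result is given in Chapter 4 and the negative one in Chapter 5. Chapter 6 contains two applications. All proofs are in the appendix.

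## 2. SYSTEMS, MODELS AND IDENTIFICATION METHODS.

### 2.1. System Description.

Consider the scalar system

$$A(q^{-1})y(t)=B(q^{-1})u(t)+C(q^{-1})e(t), \tag{2.1}$$

where $q^{-1}$ is the backward shift and

$$A(z)=1+\sum_1^{n_a}a_iz^i,\qquad B(z)=\sum_1^{n_b}b_iz^i,\qquad C(z)=1+\sum_1^{n_c}c_iz^i .$$

The orders $n_a,n_b,n_c\ge1$ are arbitrary. The coefficients $a_i,b_i,c_i$ form the vector $\theta\in\mathbb R^d$. The variables $e(1),e(2),\dots$ are independent $N(0,1)$, and all signals vanish for $t\le0$.

The argument $q^{-1}$ will usually be omitted. The norm of a polynomial is the Euclidean norm of its coefficients. A polynomial is *stable* if it has no zero in $|z|\le1$.

A *regulator* is a sequence of Borel functions

$$u(t)=f_t\big(y(1),\dots,y(t);\xi\big), \tag{2.2}$$

where $\xi$ is a random sequence, independent of $\{e(t)\}$, that is recorded with the data. Neither $f_t$ nor the distribution of $\xi$ depends on $\theta$. Open loop inputs, nonlinear feedback and adaptive regulators are all included. The $\sigma$-algebra generated by $\xi,y(1),\dots,y(t)$ is denoted by $\mathcal Y_t$.

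The closed loop is said to be *stable* for a realization if

$$r_N=\sum_1^N\big[y(t)^2+u(t)^2\big]=O(N). \tag{2.3}$$

### 2.2. Models.

The model set $D_M\subset\mathbb R^d$ is compact, has nonempty interior, and has a boundary of measure zero. The $C$-polynomial is stable for all its elements.

The true parameter is $\theta\in D_M$. A model $\theta'$ has polynomials $A',B',C'$, and its prediction is given by

$$C'\hat y(t|\theta')=(C'-A')y(t)+B'u(t). \tag{2.4}$$

### 2.3. Identification Criteria.

The *prediction error estimate* $\theta(N)$ is any minimizer over $D_M$ of

$$V_N(\theta')=\sum_1^N\big[y(t)-\hat y(t|\theta')\big]^2 .$$

It is also the maximum likelihood estimate.

Let $\pi_N$ be the probability measure on $D_M$ with density proportional to $\exp(-V_N/2)$. Its mean $\bar\theta(N)$ is the *Bayes estimate* for the uniform prior. Neither estimate uses knowledge of the regulator.

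## 3. CONSISTENCY AND EXCITATION.

Introduce

$$\Delta(t|\theta')=\hat y(t|\theta')-\hat y(t|\theta),\qquad W_N(\theta')=\sum_1^N\Delta(t|\theta')^2 .$$

The set of models that are not separated from the system is

$$D_I=\{\theta'\in D_M \mid \sup_N W_N(\theta')<\infty\}.$$

This is the set $\tilde D_I^{(1)}$ of Ljung (1974). His theorem states that $\theta(N)\to D_I$ with probability one (w.p.1) if the model set is finite. The set $D_I$ contains the set $D_T$ of models with the true transfer functions.

Let $\mathcal P$ be the space of pairs $p=(R,S)$ of real polynomials with $\deg R<n_b+n_c$ and $\deg S<n_a+n_c$. Put

$$p[t]=Ru(t-1)-Sy(t-1),\qquad G_N(p)=\sum_1^Np[t]^2 .$$

Thus $G_N(p)$ measures the departure of the data from the linear law $Ru=Sy$. The *excitation* is

$$\Lambda_N=\min_{|p|=1}G_N(p). \tag{3.1}$$

It is the smallest eigenvalue of the moment matrix of $n_b+n_c$ past inputs and $n_a+n_c$ past outputs. A minimizer in (3.1) is denoted by $p_N$.

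From (2.4),

$$CC'\Delta(t|\theta')=p(\theta,\theta')[t],\qquad p(\theta,\theta')=z^{-1}(CB'-C'B,\;CA'-C'A). \tag{3.2}$$

The pair $p(\theta,\theta')$ vanishes exactly when $\theta'\in D_T$. Hence $\Lambda_N\to\infty$ implies $D_I=D_T$.

**Definition 3.1.** The excitation is *logarithmic* if

$$0<\liminf_{N\to\infty}\frac{\Lambda_N}{\log N}\le\limsup_{N\to\infty}\frac{\Lambda_N}{\log N}<\infty .$$

For two pairs write $p\times p'=RS'-R'S$. For nonzero pairs, this polynomial vanishes exactly when they describe the same rational feedback law.

**Definition 3.2.** A coprime pair $\kappa\in\mathcal P$ is a *limit regulator* if $p_N\times\kappa\to0$.

A limit regulator is unique up to a scalar factor, by (A.7) below. It may depend on the realization.

## 4. CONSISTENCY WHEN THE EXCITATION IS NOT LOGARITHMIC.

**Theorem 4.1.** Consider the system (2.1) with any regulator (2.2). For almost every $\theta\in D_M$, the following statements hold w.p.1 on the event (2.3).

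(a) If $\Lambda_N=O(\log N)$, there is a limit regulator $(R,S)$. If $AR-BS$ and $C$ have a common zero, the excitation is logarithmic. If they have none, $\theta(N)\to D_I$.

(b) If $\Lambda_N/\log N$ tends to zero or to infinity, then $\theta(N)\to D_I$.

(c) If $\Lambda_N\to\infty$ and the excitation is not logarithmic, then $\bar\theta(N)\to\theta$. □

For almost every system $D_T=\{\theta\}$. Part (b) therefore gives $\theta(N)\to\theta$ when $\Lambda_N$ diverges like $\log\log N$, or more slowly still. Part (c) also covers experiments in which $\Lambda_N/\log N$ oscillates without bound. No positive real condition is needed.

The idea of the proof is as follows. Weak excitation forces the input to follow a linear law, with closed loop polynomial $AR-BS$. If this polynomial cancels no zero of $C$, the noise alone determines $C$ accurately. The likelihood is then nearly Gaussian, as in the white noise case.

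To cancel a zero of $C$, the regulator must tune itself to the unknown system. It cannot do so faster than the system can be estimated, and its tuning errors produce excitation at least of order $\log N$.

## 5. LOSS OF IDENTIFIABILITY AT LOGARITHMIC EXCITATION.

### 5.1. Main Result.

Assume in this chapter that one linear regulator stabilizes the whole model set. That is, there are polynomials $R_f,S_f$, with $R_f(0)=1$, such that $AR_f-BS_f$ is stable for all $\theta\in D_M$. If all the $A$-polynomials are stable, take $R_f=1$, $S_f=0$.

**Theorem 5.1.** There is a regulator (2.2) with the following properties.

(a) For every $\theta\in D_M$, w.p.1, the closed loop is stable and $\liminf\Lambda_N/\log N>0$. In particular $D_I=D_T$.

(b) Let $\hat b(N)$ be any sequence of $\mathcal Y_N$-measurable estimates. The set of $\theta\in D_M$ for which $\hat b(N)\to b_1$ in probability has Lebesgue measure zero. □

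The estimates may use full knowledge of the regulator and of the noise distribution. Since $b_1$ is the first coefficient of the impulse response, the failure concerns the plant itself and not only its noise model.

By (a) and Ljung's theorem, the prediction error method succeeds in this experiment on every finite subset of $D_M$ that contains the true system. The passage to the full model set is thus impossible for every method, even if a null set of systems is disregarded.

### 5.2. The Equalizing Regulator.

Let $U_0,U_1\subset D_M$ be closed balls on which the coefficient $b_1$ has disjoint ranges. Let $\pi^i_t$ be the posterior distribution at time $t$ for the uniform prior on $U_i$. The *equalizing regulator* chooses $u(t)$ so that

$$\int\hat y(t+1|\theta')\,\pi_t^0(d\theta')=\int\hat y(t+1|\theta')\,\pi_t^1(d\theta'). \tag{5.1}$$

Both sides are affine in $u(t)$. Their slopes are the two posterior means of $b_1$, which differ. Hence (5.1) has exactly one solution.

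Let $P^i$ be the distribution obtained with this regulator when $\theta$ is drawn uniformly from $U_i$.

**Definition 5.1.** Two interior points $\theta_0,\theta_1$ of $D_M$, with polynomials $A_i,B_i,C_i$, form an *admissible pair* if

1. $T=z^{-1}(A_0B_1-A_1B_0)$ is stable;
2. with $p^*=p(\theta_0,\theta_1)$, the only $p\in\mathcal P$ with $p\times p^*=0$ are the scalar multiples of $p^*$;
3. $C_0\ne C_1$.

**Lemma 5.1.** Let $\theta_0,\theta_1$ be admissible and let $0<\alpha<1/2$. There is a $\rho>0$ such that, for any balls $U_i$ lying within distance $\rho$ of $\theta_i$, the equalizing regulator has these properties.

(a) $|P^0(F)-P^1(F)|\le2\alpha$ for all $N$ and all $F\in\mathcal Y_N$.

(b) With $P^0$-probability at least $1-\alpha$, the closed loop is stable and the excitation is logarithmic. □

An arbitrarily long record is therefore hardly better than a coin toss for deciding which ball contains the system. Condition 3 is used only in part (b), and it is there that the coloured noise enters.

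## 6. EXAMPLES.

**Example 6.1. Time varying gain.** Consider the coloured noise version of Example 4.1 in Ljung (1974),

$$y(t+1)+ay(t)=bu(t)+e(t+1)+ce(t),\qquad u(t)=f(t)y(t).$$

The gain may depend on past data in any way. Put

$$s_N=\min_g\sum_{t<N}(f(t)-g)^2y(t)^2 .$$

Suppose that the loop is stable, $s_N\to\infty$ and $s_N=o(\log N)$. Since $\Lambda_N\le s_N$, Theorem 4.1 gives $\theta(N)\to D_I$ for almost every system.

By Lemma A.3, every model in $D_I$ has $c'=c$. For such a model $W_N$ is comparable to

$$\sum_{t<N}\big[(b'-b)f(t)-(a'-a)\big]^2y(t)^2,$$

which is bounded only if $b'=b$ and $a'=a$. All three parameters are thus estimated consistently. □

**Example 6.2. Self-tuning regulators.** Suppose that an adaptive regulator gives a stable loop and attains minimum variance, in the sense that $\sum_1^N[y(t)-e(t)]^2=o(N)$.

The pair $\kappa=z^{-1}(B,A-C)$ is coprime for almost every system, and (2.4) gives $G_N(\kappa)=o(N)$. If $\Lambda_N=O(\log N)$, then (A.6) shows that $\kappa$ is the limit regulator. Its closed loop polynomial is $z^{-1}BC$, so the excitation is logarithmic.

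In every case, then, $\limsup\Lambda_N/\log N>0$. For almost every system, successful self-tuning separates all other models from the true one, although the limiting fixed regulator does not. □

## 7. CONCLUSIONS.

With white Gaussian noise, separation of each wrong model from the true one is enough to identify almost every system. With coloured noise and a stable loop, divergent excitation is still enough at every rate but the logarithmic one. At that rate a regulator can track a cancellation in the closed loop, and can keep two different explanations of the data alive indefinitely.

The analysis concerns scalar systems with Gaussian innovations. It does not decide whether the standard self-tuning regulators themselves prevent identification.

# APPENDIX. PROOFS OF THE THEOREMS.

The letter $K$ denotes finite positive constants whose values may change.

Fix $\mu<1$ such that all zeros of all $C$-polynomials in $D_M$ lie in $|z|>1/\mu$. Consider a filter with a numerator $F$ of bounded degree, and with a product of at most two such polynomials as denominator. By Cauchy's estimate, its impulse response is bounded by $K|F|\mu^k$. Its gain on any interval $[1,N]$ is then at most $K|F|$, both in the Euclidean norm and in the maximum norm.

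## A.1. Bounds for the Likelihood.

Let $\varphi(t)$ be the vector formed by the $n_a$ values $-y(t-i)$, the $n_b$ values $u(t-i)$ and the $n_c$ values $e(t-i)$, $i\ge1$. Put $\Phi_N=\sum_1^N\varphi(t)\varphi(t)^T$. With $\delta=\theta'-\theta$, equations (2.1) and (2.4) give

$$C'\Delta(t|\theta')=\varphi(t)^T\delta. \tag{A.1}$$

By (A.1) and (3.2), the three quantities

$$W_N(\theta'),\qquad \delta^T\Phi_N\delta,\qquad G_N\big(p(\theta,\theta')\big) \tag{A.2}$$

agree up to constant factors. Since $e=C^{-1}(Ay-Bu)$, we also have $\operatorname{tr}\Phi_N\le Kr_N$.

The log likelihood ratio of $\theta'$ to $\theta$ is

$$\ell_N(\theta')=\sum_1^Ne(t)\Delta(t|\theta')-\tfrac12W_N(\theta').$$

With $\psi=C^{-1}\varphi$, its quadratic approximation is

$$\ell^0_N(\theta')=\sum_1^Ne(t)\psi(t)^T\delta-\tfrac12\sum_1^N\big(\psi(t)^T\delta\big)^2 .$$

**Lemma A.1.** Given $\alpha,L>0$, there is a $K$, independent of $\theta$ and of the regulator, with the following property. With probability at least $1-\alpha$, for all $N\ge2$ with $r_N\le LN$ and all $\theta'\in D_M$,

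$$\ell_N(\theta')\le K\log N-\tfrac14W_N(\theta'), \tag{A.3}$$

$$\ell_N(\theta')\ge-K\quad\text{if }|\delta|\le1/N, \tag{A.4}$$

$$|\ell_N(\theta')-\ell_N^0(\theta')|\le K|C'-C|\,\big[W_N(\theta')+\log N\big]. \tag{A.5}$$

*Proof.* We use the method of mixtures, see de la Peña-Klass-Lai (2004) and Abbasi-Yadkori et al. (2011). For $k\ge0$ put $m_{N,k}=\sum_1^Ne(t)\varphi(t-k)$, and let $\Phi_j=0$ for $j\le0$.

Integrate the martingale $\exp(v^Tm_{N,k}-\frac12v^T\Phi_{N-k}v)$ over a standard normal vector $v$. This gives the martingale

$$\det(I+\Phi_{N-k})^{-1/2}\exp\Big(\tfrac12m_{N,k}^T(I+\Phi_{N-k})^{-1}m_{N,k}\Big),$$

which has mean one. The probability that it ever exceeds $2^{k+1}/\alpha$ is at most $\alpha2^{-k-1}$.

Outside the union of these events, for all $k$ and all $N\ge2$ with $r_N\le LN$,

$$|\delta^Tm_{N,k}|\le K\|\delta\|_N(k+\log N)^{1/2},\qquad \|\delta\|_N^2=\delta^T(I+\Phi_N)\delta .$$

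For any impulse response with $|g_k|\le H\mu^k$, summation over $k$ gives

$$\Big|\sum_{t=1}^Ne(t)\sum_kg_k\varphi(t-k)^T\delta\Big|\le KH\|\delta\|_N(\log N)^{1/2}.$$

Apply this to the filter $1/C'$. Since $\|\delta\|_N^2\le K[1+W_N(\theta')]$, we obtain (A.3). If $|\delta|\le1/N$, then $\|\delta\|_N^2\le K/N$, which gives (A.4).

Apply it next to $1/C'-1/C$, for which $H\le K|C'-C|$. This bounds the difference between the terms of $\ell_N$ and $\ell_N^0$ that contain the factor $e(t)$. The sums of squares differ by at most $K|C'-C|\,\delta^T\Phi_N\delta$. This proves (A.5). □

It follows that, w.p.1 on the event (2.3), the three bounds hold for all $N\ge2$ with a constant that depends on the realization.

## A.2. A Lower Bound for Tuning Errors.

The next lemma is in the spirit of the lower bound for prediction of Rissanen (1984). Let $\beta$ be the vector of coefficients of $A$ and $B$.

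**Lemma A.2.** Fix a stable $C$ and a regulator. Let $H_1,H_2,\dots$ be affine hyperplanes in the space of $\beta$, where $H_j$ is a measurable function of the data up to time $4^j$. For almost every $\beta$, w.p.1 on the event (2.3),

$$\liminf_{J\to\infty}\frac1J\sum_{j=1}^J4^j\operatorname{dist}(\beta,H_j)^2>0 .$$

*Proof.* Give $\beta$ a standard normal prior. For fixed $C$ the prediction error is affine in $\beta$. The posterior at time $N$ is therefore normal, with inverse covariance at most $(1+Kr_N)I$.

Fix an integer $L$. Let $\chi_j$ be the indicator of $\{r_{4^j}\le L4^j\}$, and put $\zeta_j=\chi_j2^j\operatorname{dist}(\beta,H_j)$. Define

$$M_J=E\Big[\exp\Big(-\tfrac12\sum_{j\le J}\zeta_j^2\Big)\Big|\mathcal Y_{4^J}\Big],\qquad M_J^-=E\Big[\exp\Big(-\tfrac12\sum_{j<J}\zeta_j^2\Big)\Big|\mathcal Y_{4^J}\Big].$$

Then $E[M_J^-|\mathcal Y_{4^{J-1}}]=M_{J-1}$, where $M_0=1$.

The ratio $M_J/M_J^-$ is the mean of $\exp(-\zeta_J^2/2)$ under the posterior reweighted by $\exp(-\frac12\sum_{j<J}\zeta_j^2)$. The reweighted distribution is again normal. If $\chi_J=1$, its inverse covariance is at most $K_L4^JI$, for a deterministic $K_L$.

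For a normal variable $X$ with any mean,

$$E\exp(-X^2/2)\le(1+\operatorname{Var}X)^{-1/2}.$$

Hence $M_J\le M_J^-\exp(-\eta\chi_J)$, with $\eta=\frac12\log(1+1/K_L)$. Thus $M_J\exp(\eta\sum_{j\le J}\chi_j)$ is a supermartingale, and

$$E\exp\Big(\eta\sum_{j\le J}\chi_j-\tfrac12\sum_{j\le J}\zeta_j^2\Big)\le1 .$$

By Markov's inequality and the Borel-Cantelli lemma, w.p.1 the exponent is at most $2\log J$ for all large $J$. On the event (2.3) there is an integer $L$ for which all $\chi_j=1$. The conclusion follows, since the prior has a positive density. □

## A.3. The Limit Regulator.

We disregard the null set of $\theta$ for which $C$ does not have $n_c$ distinct zeros, or has a zero in common with $A$. For the remaining $\theta$, the linear map $\delta\mapsto p(\theta,\theta+\delta)$ is injective. Indeed, $CA'=C'A$ forces $C'=C$ and $A'=A$, and then $CB'=C'B$ forces $B'=B$.

In this section and the next, constants may depend on $\theta$ and on the realization.

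**Lemma A.3.** For almost every $\theta\in D_M$, w.p.1 on the event that (2.3) holds and $\Lambda_N=O(\log N)$, there is a limit regulator $\kappa=(R,S)$. Moreover:

(i) If $AR-BS$ and $C$ have no common zero, then for all large $N$ and all $\theta'\in D_M$,

$$|C'-C|^2\le K\,[W_N(\theta')+\log N]/N .$$

(ii) If they have a common zero, then $\liminf\Lambda_N/\log N>0$.

*Proof.*

*Step 1. Two inequalities.* On the event (2.3), the strong law for martingales gives

$$\frac1N\sum_1^Ne(t)y(t)\to1,\qquad \frac1N\sum_1^Ne(t)y(t-i)\to0\quad(i\ge1).$$

Let $F$ be a nonzero polynomial, with first nonzero coefficient $F_k$. Then

$$\frac1N\sum_{N/2<t\le N}e(t-1-k)\,Fy(t-1)\to F_k/2 .$$

Consider the quadratic forms $F\mapsto N^{-1}\sum_{N/2<t\le N}[Fy(t-1)]^2$ on polynomials of a given maximal degree. They form a bounded sequence, and by Schwarz's inequality every limit point is positive definite. They are thus uniformly positive definite for large $N$.

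For $p=(R,S)$ and $p'=(R',S')$ we have $(p\times p')y(t-1)=R'p[t]-Rp'[t]$. Put $G_N^\circ(p)=\sum_{N/4<t\le N}p[t]^2$. It follows that, for large $N$ and all $p,p'\in\mathcal P$,

$$N|p\times p'|^2\le K\big[|p'|^2G^\circ_N(p)+|p|^2G^\circ_N(p')\big]. \tag{A.6}$$

Next, $(p\times p'')p'=(p\times p')p''+(p'\times p'')p$. The norm of a product of polynomials of bounded degree is comparable to the product of their norms. Hence

$$|p\times p''|\,|p'|\le K\big[|p\times p'|\,|p''|+|p'\times p''|\,|p|\big]. \tag{A.7}$$

*Step 2. Existence.* Put $\varepsilon_N=(N^{-1}\log N)^{1/2}$. By (A.6), $|p_N\times p_M|\le K\varepsilon_N$ for $N\le M\le N^2$.

For any $M\ge N$, apply (A.7) successively along $N_k=N^{2^k}$. For large $N$ this gives

$$|p_N\times p_M|\le\sum_{k\ge0}K^{k+1}\varepsilon_{N_k}\le K'\varepsilon_N .$$

Take a limit point of $\{p_M\}$, remove the greatest common divisor of its two polynomials, and normalize. The result is a coprime unit pair $\kappa$ with

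$$|p_N\times\kappa|\le K\varepsilon_N. \tag{A.8}$$

*Step 3. Proof of (i).* Apply (A.6) to $p_N$ and $p(\theta,\theta')$, and use (A.2), (A.7) and (A.8). This gives

$$|\kappa\times p(\theta,\theta')|^2\le K[W_N(\theta')+\log N]/N .$$

Now

$$z\,\kappa\times p(\theta,\theta')=C(A'R-B'S)-C'(AR-BS).$$

At a zero of $C$, the right hand side equals $-(C'-C)(AR-BS)$, and the second factor is nonzero. The polynomial $z^{-1}(C'-C)$ has degree less than $n_c$, so it is determined by its values at these $n_c$ zeros. This proves (i).

*Step 4. Proof of (ii).* Let $z_0$ be a common zero. Let $\mathcal P'\subset\mathcal P$ consist of the pairs whose two degrees do not exceed those of $R$ and $S$. Since $\kappa$ is coprime, the map $p\mapsto p\times\kappa$ has kernel $\mathbb R\kappa$ on $\mathcal P'$.

Let $\hat p_j$ be a unit minimizer of $G^\circ_{4^j}$. Let $\kappa_j=(R_j,S_j)$ minimize $|\hat p_j\times p|$ over unit pairs $p\in\mathcal P'$. For a given $\mathcal P'$, both can be chosen as measurable functions of the data up to time $4^j$. Since $\kappa$ competes in the second minimization, (A.7) gives $|\kappa_j\times\kappa|\le K|\hat p_j\times\kappa|$.

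For large $M$, let $J$ be the largest integer with $4^J\le M^{1/2}$. By (A.6), (A.7) and (A.8), there is a $j_0$ such that

$$4^j|\kappa_j\times\kappa|^2\le KG^\circ_{4^j}(p_M)+K4^j\varepsilon_M^2,\qquad j_0\le j\le J .$$

The sums $G^\circ_{4^j}$ run over disjoint time intervals. Therefore

$$\sum_{j=j_0}^J4^j|\kappa_j\times\kappa|^2\le K(\Lambda_M+1). \tag{A.9}$$

Since $\Lambda_M=O(J)$, it follows that $\kappa_j\times\kappa\to0$. Thus $\kappa_j$ approaches $\{\kappa,-\kappa\}$. By coprimeness, $|R_j(z_0)|+|S_j(z_0)|$ is bounded away from zero for large $j$.

With $C$ fixed, consider the complex affine function

$$F_j(\beta)=A(z_0)R_j(z_0)-B(z_0)S_j(z_0).$$

Let $H_j$ be the zero set of its real or imaginary part, whichever has the larger gradient. If both gradients vanish, take any fixed hyperplane.

The derivatives of $F_j$ with respect to $a_1$ and $b_1$ are $z_0R_j(z_0)$ and $-z_0S_j(z_0)$. Hence $\operatorname{dist}(\beta,H_j)\le K|F_j(\beta)|$ for large $j$.

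At the true $\beta$, the value $F_j(\beta)$ is a linear function of $\kappa_j\in\mathcal P'$ that vanishes on $\mathbb R\kappa$. Hence $|F_j(\beta)|\le K|\kappa_j\times\kappa|$.

For each $C$ there are only finitely many choices of $z_0$ and $\mathcal P'$, and Lemma A.2 applies to each choice. Together with (A.9), it gives $\Lambda_M\ge J/K$ for all large $M$. Since $J$ is of order $\log M$, this proves (ii) for each $C$ and almost every $\beta$. Fubini's theorem completes the proof. □

## A.4. Proof of Theorem 4.1.

Draw $\theta$ uniformly from $D_M$. By Fubini's theorem it is enough to prove the statements w.p.1 for the joint distribution of $\theta$ and the data.

By martingale convergence, $\pi_N$ tends weakly to the conditional distribution $\pi_\infty$ of $\theta$ given all data. W.p.1, $\theta$ is an interior point of $D_M$, it belongs to the support of $\pi_\infty$, and $\pi_\infty$ gives no mass to the boundary of $D_M$.

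We have $\ell_N(\theta(N))\ge0$. The prior mass of the ball $|\delta|\le1/N$ is at least $N^{-d}/K$. Hence (A.3) and (A.4) give

$$W_N(\theta(N))\le K\log N,\qquad \int e^{W_N/4}\,d\pi_N\le N^K. \tag{A.10}$$

*Part (a).* In view of Lemma A.3, only the case without a common zero remains.

Let $\mathcal E_N$ be the convex set $\{\theta+\delta\mid\delta^T\Phi_N\delta\le K_1\log N\}$. By (A.10), $K_1$ can be chosen so that $\theta(N)\in\mathcal E_N$ and $\pi_N(\mathcal E_N)\to1$. On $\mathcal E_N\cap D_M$, Lemma A.3(i) gives $|C'-C|\le K\varepsilon_N$. By (A.5),

$$|\ell_N-\ell_N^0|\le1\quad\text{on }\mathcal E_N\cap D_M,\text{ for large }N. \tag{A.11}$$

Let $\mathcal N$ be the linear space of those $\delta$ for which $\delta^T\Phi_N\delta$ is bounded. By (A.2), $D_I=(\theta+\mathcal N)\cap D_M$.

*Claim.* Let $\theta^\dagger$ be an interior point of $D_M$ in the support of $\pi_\infty$, and let $\theta^*$ be a limit point of $\theta(N)$. Then $\theta^*-\theta^\dagger\in\mathcal N$.

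Suppose not, and pass to a subsequence with $\theta(N)\to\theta^*$. Choose a small ball $U$ about $\theta^\dagger$ and a small $s>0$ such that $(1-s)U+sD_M\subset D_M$. The ball can be taken so small that the differences $\theta(N)-\theta'$, $\theta'\in U$, eventually lie in a compact set disjoint from $\mathcal N$.

On that compact set, $\sum_1^N(\psi(t)^T\delta)^2$ increases to infinity at every point. By Dini's theorem its minimum $m_N$ tends to infinity.

Let $\theta'\in U\cap\mathcal E_N$. The point $(1-s)\theta'+s\theta(N)$ belongs to $\mathcal E_N\cap D_M$. The function $\ell_N^0$ is a concave quadratic and $\theta(N)$ maximizes $\ell_N$, so (A.11) gives

$$\ell_N\big((1-s)\theta'+s\theta(N)\big)\ge\ell_N(\theta')+\tfrac12s(1-s)m_N-2 .$$

Exponentiate and integrate over $\theta'$. The result is

$$\pi_N(U\cap\mathcal E_N)\le(1-s)^{-d}\exp\big(2-\tfrac12s(1-s)m_N\big)\to0 .$$

Thus $\pi_N(U)\to0$ along the subsequence. This is impossible, since $\theta^\dagger$ is in the support of $\pi_\infty$. The claim follows.

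Take $\theta^\dagger=\theta$. Then all limit points of $\theta(N)$ lie in $D_I$, which proves (a).

*Part (b).* If $\Lambda_N=o(\log N)$, the result follows from (a). In general, (A.2) and the injectivity noted in Section A.3 give

$$\Lambda_N|\theta'-\theta|^2\le KW_N(\theta'). \tag{A.12}$$

If $\Lambda_N/\log N\to\infty$, then (A.10) and (A.12) give $\theta(N)\to\theta$.

*Part (c).* If $\Lambda_N/\log N$ is unbounded, (A.10) and (A.12) show that $\pi_N$ concentrates at $\theta$ along a subsequence. Hence $\pi_\infty$ is the point mass at $\theta$.

Otherwise $\Lambda_N=O(\log N)$. Since the excitation is not logarithmic, there is no common zero, and the claim applies. Since $\Lambda_N\to\infty$, we have $\mathcal N=\{0\}$. So $\theta$ is the only interior point of the support of $\pi_\infty$, and $\pi_\infty$ is again the point mass at $\theta$.

In both cases $\bar\theta(N)\to\theta$. □

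## A.5. Proof of Lemma 5.1.

We work under $P^0$, with true parameter $\theta\in U_0$. Constants are now deterministic. They may depend on $D_M,\theta_0,\theta_1$ and $\alpha$, but not on $\rho$, the balls, $\theta$ or time. The number $\rho$ is chosen last.

Increase $\mu$ so that the zeros of $T$ also lie in $|z|>1/\mu$. Write

$$x(t)=|y(t)|+|u(t)|,\qquad\langle w\rangle(t)=\sum_{k\ge0}\mu^k|w(t-k)| .$$

*Step 1. Stability.* For $\theta'\in U_i$, (3.2) gives

$$|\hat y(t|\theta')-\hat y(t|\theta_i)|\le K\rho\langle x\rangle(t-1).$$

Average over $\pi^i_{t-1}$ and use (5.1). It follows that

$$|\Delta(t|\theta')|\le K\rho\langle x\rangle(t-1),\qquad\theta'\in U_0\cup U_1\cup\{\theta_0,\theta_1\}. \tag{A.13}$$

Put $\Delta_i(t)=\Delta(t|\theta_i)$ and $p^*=(R^*,S^*)$. Solving the two equations $A_iy-B_iu=C_i(e-\Delta_i)$ gives

$$Ty(t)=R^*e(t)-B_1C_0\Delta_0(t+1)+B_0C_1\Delta_1(t+1),$$

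$$Tu(t)=S^*e(t)-A_1C_0\Delta_0(t+1)+A_0C_1\Delta_1(t+1).$$

Let $y^*=(R^*/T)e$ and $u^*=(S^*/T)e$. Let $\|\cdot\|$ be either the Euclidean norm or the maximum norm on $[1,t]$. By (A.13),

$$\|(y,u)-(y^*,u^*)\|\le K\rho\|(y,u)\|.$$

For small $\rho$ this implies

$$\|(y,u)\|\le K\|e\|,\qquad\|(y,u)-(y^*,u^*)\|\le K\rho\|e\|. \tag{A.14}$$

*Step 2. An event of high probability.* By Gaussian tail bounds and the ergodic theorem, there are $K$ and $t_0\ge2$ such that the following holds with probability at least $1-\alpha/4$:

- $e(t)^2\le K\log(t+1)$ and $\sum_1^te(s)^2\le Kt$ for all $t$;
- $\sum_1^t[(F/T)e(s-1)]^2\ge t|F|^2/K$ for all $t\ge t_0$ and all $F$ of degree at most $2d$.

If $(y,u)$ is replaced by $(y^*,u^*)$, then $p[s]$ becomes $((p\times p^*)/T)e(s-1)$. By admissibility, $|p\times p^*|\ge|p|/K$ when $p$ is orthogonal to $p^*$. For small $\rho$, (A.14) therefore gives

$$r_t\le Kt,\qquad x(t)^2\le K\log(t+1), \tag{A.15}$$

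$$G_t(p)\ge t|p|^2/K\qquad\text{for }p\perp p^*,\ t\ge t_0. \tag{A.16}$$

Intersect this event with the event of Lemma A.1, taken with probability at least $1-\alpha/4$. Call the intersection $\Omega_0$. Then $P^0(\Omega_0)\ge1-\alpha/2$.

*Step 3. Past predictions.* The likelihood ratio of $P^1$ to $P^0$ on $\mathcal Y_t$ is

$$Z_t=\int e^{\ell_t}d\pi^1_0\Big/\int e^{\ell_t}d\pi^0_0 .$$

Let $\tau$ be the first time at which $Z_t<1/2$.

The set $\theta+(U_0-\theta)/t$ lies in $U_0$ and has prior mass $t^{-d}$. By (A.4), the denominator of $Z_t$ is at least $t^{-d}/K$ on $\Omega_0$. For $t<\tau$ the numerator is at least half the denominator. By (A.3), $\int e^{W_t/4}d\pi^i_t\le t^K$, and so

$$\int W_t^2\,d\pi^i_t\le K\log^2t,\qquad i=0,1,\quad2\le t<\tau. \tag{A.17}$$

*Step 4. The next prediction.* On $\Omega_0$, fix $t$ with $2t_0\le t<\tau$. By (A.17) there is a $\theta''\in U_1$ with $W_t(\theta'')\le K\log t$. Put $w(s)=\Delta(s|\theta'')$.

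For $\theta'\in U_i$ write

$$p(\theta,\theta')=\gamma\,p(\theta,\theta'')+p^\perp,\qquad p^\perp\perp p^* .$$

Since $p(\theta,\theta')=i\,p^*+O(\rho)$ and $p(\theta,\theta'')=p^*+O(\rho)$, this is possible with $\gamma=i+O(\rho)$. For $t/2\le s\le t$, (A.16) and (A.2) give

$$|p^\perp|^2\le K[W_s(\theta')+\log t]/t .$$

By (3.2),

$$\Delta(s+1|\theta')=\gamma\frac{C''}{C'}\,w(s+1)+\frac1{CC'}\,p^\perp[s+1].$$

The filter $\gamma C''/C'$ differs from the constant $i$ by a filter with numerator $O(\rho)$. With (A.15) we obtain

$$|\Delta(s+1|\theta')-i\,w(s+1)|\le K\rho\langle w\rangle(s+1)+K\Big(\frac{[W_s(\theta')+\log t]\log t}{t}\Big)^{1/2}. \tag{A.18}$$

By (5.1), $\Delta(s+1|\cdot)$ has the same mean under $\pi^0_s$ and $\pi^1_s$. Integrate (A.18) under each of them and use (A.17). This gives

$$|w(s+1)|\le K\rho\langle w\rangle(s+1)+Kt^{-1/2}\log t .$$

Since $\langle w\rangle(s+1)=|w(s+1)|+\mu\langle w\rangle(s)$, for small $\rho$ we have

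$$\langle w\rangle(s+1)\le\frac{1+\mu}2\langle w\rangle(s)+Kt^{-1/2}\log t,\qquad t/2\le s\le t .$$

The starting value is at most $K(\log t)^{1/2}$, by (A.13) and (A.15). Iteration gives $\langle w\rangle(t+1)\le Kt^{-1/2}\log t$. Insert this in (A.18), with $s=t$. By (A.17),

$$\int\Delta(t+1|\theta')^4\,\pi^i_t(d\theta')\le Kt^{-2}\log^4t,\qquad i=0,1. \tag{A.19}$$

For all $t\ge0$, (A.13) and (A.15) also bound this integral by $K\rho^4\log^2(t+2)$.

*Step 5. Hellinger distances.* For two densities put $h(f,g)=1-\int\sqrt{fg}$. Recall that $\sqrt h$ is a metric, and that $h$ is bounded both by the total variation distance and by the $\chi^2$ divergence.

Let $X$ have mean zero and fourth moment $m$, and let $e$ be an independent $N(0,1)$ variable. We show that the densities of $X+e$ and $e$ satisfy $h\le Km$.

We may assume $m\le1$. Put $X'=X1_{\{|X|\le1\}}$. The distributions of $X+e$ and $X'+e$ differ by at most $m$ in total variation. With $X''$ an independent copy of $X'$, the $\chi^2$ divergence of $X'+e$ from $e$ is

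$$E\exp(X'X'')-1\le(EX')^2+(EX'^2)^2\le2m .$$

The assertion follows by the triangle inequality.

Let $h_t$ be the value of $h$ for the conditional densities of $y(t)$, given $\mathcal Y_{t-1}$, under $P^0$ and $P^1$. These are mixtures of normal densities with unit variance. By (5.1) they have the same mean. Comparing each with the normal density of that mean gives

$$h_{t+1}\le K\sum_{i=0,1}\int\Delta(t+1|\theta')^4\,\pi^i_t(d\theta').$$

The bound (A.19) is summable, and the other bound in Step 4 tends to zero with $\rho$ for each $t$. By dominated convergence there is a deterministic $\epsilon=\epsilon(\rho)$, tending to zero with $\rho$, such that

$$\sum_{t\le\tau}h_t\le\epsilon\quad\text{on }\Omega_0. \tag{A.20}$$

*Step 6. Proof of (a).* Let $\sigma$ be the first $t\ge0$ with $h_1+\dots+h_{t+1}>\epsilon$. It is a stopping time, since $h_{t+1}$ is $\mathcal Y_t$-measurable.

Both $Z_t$ and $Z_t^{1/2}/\prod_{s\le t}(1-h_s)$ are martingales with mean one. Hence $EZ_{t\wedge\sigma}^{1/2}\ge1-\epsilon$, and Schwarz's inequality gives $E|Z_{t\wedge\sigma}-1|\le(8\epsilon)^{1/2}$. By Doob's inequality, for small $\rho$,

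$$P^0\Big(\sup_t|Z_{t\wedge\sigma}-1|>\alpha\Big)\le\alpha/2 .$$

Remove this event from $\Omega_0$ and call the remainder $\Omega_1$. Then $P^0(\Omega_1)\ge1-\alpha$.

On $\Omega_1$, (A.20) gives $\sigma\ge\tau$. A finite $\tau$ would then give $|Z_\tau-1|\le\alpha<1/2$, contrary to its definition. So $\tau=\sigma=\infty$, and $|Z_t-1|\le\alpha$ for all $t$.

For $F\in\mathcal Y_N$ it follows that

$$P^1(F)=E[Z_N1_F]\ge(1-\alpha)[P^0(F)-\alpha]\ge P^0(F)-2\alpha .$$

The same inequality for the complement of $F$ proves (a).

*Step 7. Proof of (b).* On $\Omega_1$ the loop is stable by (A.15). For each $t\ge2$, (A.17) gives a model $\theta''\in U_1$ with $W_t(\theta'')\le K\log t$. Since $|p(\theta,\theta'')|\ge1/K$, (A.2) yields $\Lambda_t\le K\log t$.

These models also satisfy $|C''-C|\ge|C_1-C_0|/2>0$. The conclusion of Lemma A.3(i) therefore fails on $\Omega_1$. Since $\theta$ has a density under $P^0$, Lemma A.3 shows that case (ii) holds w.p.1 on $\Omega_1$. The excitation is thus logarithmic. □

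## A.6. Proof of Theorem 5.1.

*The regulator.* Consider all triples $(U_0,U_1,L)$, where $L$ is a positive integer and $U_0,U_1$ are balls as in Section 5.2 with rational centres and radii. There are countably many. At time zero choose one at random, giving each a positive probability, and record the choice in $\xi$.

Use the equalizing regulator for $U_0,U_1$ as long as

$$r_N\le LN\qquad\text{and}\qquad\Lambda_N\ge L^{-1}\log N-L. \tag{A.21}$$

After the first violation, switch permanently to $R_fu=S_fy+v$. Here $v$ is independent standard Gaussian white noise, also contained in $\xi$.

*Part (a).* If there is no switch, the assertions follow from (A.21). After a switch, $(y,u)$ is the sum of a decaying transient and a stationary Gaussian process obtained by stable filtering of $(e,v)$. The transfer matrix has determinant $C/(AR_f-BS_f)$, so the spectral density is nonsingular. By the ergodic theorem, $r_N=O(N)$ and $\Lambda_N$ grows linearly.

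*Part (b).* Let $\Gamma$ be the Borel set of those $\theta$ for which $\hat b(N)\to b_1$ in probability. Suppose that it has positive measure. We first find an admissible pair of density points of $\Gamma$.

Condition 2 of Definition 5.1 holds outside the zero set of a nonzero polynomial in $(\theta_0,\theta_1)$. Indeed, it is a maximal rank condition, so it is enough to verify it at one point of $\mathbb R^{2d}$. Take

$$A_0=C_1=1,\quad B_0=z,\quad B_1=0,\quad A_1=1+z^{n_a},\quad C_0=1+z^{n_c}.$$

Then $p^*=(-1,S^*)$ with $\deg S^*=n_a+n_c-1$. The equation $p\times p^*=0$ reads $S=-RS^*$, which forces $R$ to be constant.

By Fubini's theorem and the Lebesgue density theorem, we can choose a density point $\theta_0$ of $\Gamma$, interior to $D_M$, with these properties:

- condition 2 holds for almost every $\theta_1$;
- $A_0$ and $B_0$ are coprime, and $\deg A_0=n_a$.

By the second property, the linear map

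$$(A_1-A_0,\;B_1-B_0)\mapsto T$$

is injective. By dimension it is onto the polynomials of degree less than $n_a+n_b$. Hence the $\theta_1$ for which $T$ is stable form a nonempty open cone with vertex $\theta_0$.

Since $\theta_0$ is a density point, this cone meets $\Gamma$ in a set of positive measure. It therefore contains a density point $\theta_1$ of $\Gamma$ such that $\theta_0,\theta_1$ is admissible.

Apply Lemma 5.1 with $\alpha=0.05$. Choose rational balls $U_i$, within distance $\rho$ of $\theta_i$, in each of which $\Gamma$ has relative measure at least $0.9$. By Lemma 5.1(b), $L$ can be chosen so that (A.21) holds for all $N$ with $P^0$-probability at least $0.9$.

Condition on the choice $(U_0,U_1,L)$. It has positive probability, so $\hat b(N)$ is still consistent for every $\theta\in\Gamma$.

Let $F_N$ be the event that (A.21) holds up to time $N$, and that $\hat b(N)$ is closer to the range of $b_1$ on $U_0$ than to its range on $U_1$. No switch has occurred on $F_N$, so its probability can be computed with the equalizing regulator alone. Consistency on $\Gamma$ and dominated convergence give

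$$\liminf_{N\to\infty}P^0(F_N)\ge0.8,\qquad\limsup_{N\to\infty}P^1(F_N)\le0.1 .$$

But Lemma 5.1(a) gives $|P^0(F_N)-P^1(F_N)|\le0.1$. This contradiction shows that $\Gamma$ has measure zero. □
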